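# A second-moment proof of oracle efficiency for spline-backfitted kernel smoothing of partially linear additive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Ma and Yang (2011) that the spline-backfitted kernel estimator in a partially linear additive model is uniformly within $o_p(n^{-2/5})$ of the oracle smoother. One dimension-free variance bound replaces the exponential inequalities, truncation and Borel–Cantelli arguments of the original proof. The data are stationary and strongly mixing, with martingale difference errors and a continuous, positive design density. The original assumptions suffice, and their mixing and moment conditions can be relaxed. Asymptotic normality of the function and parameter estimators is also derived.

*Keywords:* B spline; Knots; Martingale difference; Mixing; Nadaraya–Watson estimator; Oracle efficiency

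## 1. Introduction

Since Stone (1985), it has been known that a component of an additive regression function can be estimated at the univariate rate. A stronger goal is oracle efficiency: the estimator should behave like the smoother one would use if all other components were known. Ma and Yang (2011) attained this goal for time series following the partially linear additive model (PLAM)

$$Y_i=m(\mathbf X_i,\mathbf T_i)+\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i,\qquad m(\mathbf x,\mathbf t)=c_{00}+\sum_{l=1}^{d_1}c_{0l}t_l+\sum_{\alpha=1}^{d_2}m_\alpha(x_\alpha),\tag{1}$$

where $\mathbf X_i\in[0,1]^{d_2}$, $\mathbf T_i\in\mathbb R^{d_1}$, $E\mathbf T_i=\mathbf 0$ and $Em_\alpha(X_{i\alpha})=0$. Their spline-backfitted kernel (SBK) estimator of $m_1$ fits (1) by undersmoothed splines, subtracts the other fitted components from the responses, and smooths what remains with a kernel.

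Horowitz and Mammen (2004) analyzed a series step followed by a kernel step for independent data, under a Cramér moment condition and a twice differentiable design density. Wang and Yang (2007) introduced SBK smoothing for additive time series models. For extensions to other models, see Liu and Yang (2010) and Liu et al. (2013). For different two-step estimators and independent data, Wahl (2014) obtained oracle bounds in $L^2$, and Gregory et al. (2016) obtained uniform bounds under Gaussian errors.

The difficulty is that a spline pilot with $N$ knots has stochastic error of order $(N/n)^{1/2}$, which exceeds $n^{-2/5}$. The kernel step must be shown to average this error out at all points simultaneously. Ma and Yang (2011), following Wang and Yang (2007), do so by truncation, discretization, a Bernstein inequality for mixing sequences and the Borel–Cantelli lemma. Their proof has eighteen lemmas, twelve of which are proved in a separate manuscript.

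We prove the theorem from five short lemmas, with no tail bound other than Markov's inequality. Two observations make this possible.

(i) The variance bound for an average of mixing random vectors does not depend on their dimension. Splitting a vector according to the bin that contains $X_1$ increases its dimension but preserves its length. One application of the bound therefore controls all bins, and hence all kernel averages (Lemma A.2).

(ii) For the term that remains, the Cauchy–Schwarz inequality already gives $O_p\{(nh)^{-1/2}\}=O_p(n^{-2/5})$ uniformly, where $h$ is the bandwidth. Continuity of the design density improves $O_p$ to $o_p$ (Lemma A.5).

The other ingredients have clear precedents. Lemma A.1 also follows from the Hilbert space covariance inequality of Dehling and Philipp (1982). Lemma A.3 rests on a version of Stone's (1985) inequality for additive functions. Lemma A.4 follows the treatment of the Gram matrix in Newey (1997) and the expansion in Theorem 1(d) of Horowitz and Mammen (2004). Observation (ii) is related to Wahl's (2014) use of the Hilbert–Schmidt norm of a conditional expectation operator. All five lemmas are proved here. We know of no earlier proof of the uniform oracle property by second moments alone.

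Section 2 defines the estimators and states the theorems. Appendix A contains the assumptions and proofs.

## 2. The SBK estimators

Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathbf U=(1,\mathbf T^T)^T$ and $\mathbf c=(c_{00},\dots,c_{0d_1})^T$. Divide $[0,1]$ into $N+1$ intervals of length $H=(N+1)^{-1}$. A linear spline is a continuous function that is linear on each of them. Let $G$ be the space spanned by $1,t_1,\dots,t_{d_1}$ and the linear splines in each $x_\alpha$.

The pilot estimator $\hat m$ minimizes $\sum_{i=1}^n\{Y_i-g(\mathbf X_i,\mathbf T_i)\}^2$ over $g\in G$. With $f_\alpha$ the density of $X_\alpha$, write it as

$$\hat m(\mathbf x,\mathbf t)=\hat c_{00}+\sum_{l=1}^{d_1}\hat c_{0l}t_l+\sum_{\alpha=1}^{d_2}\hat g_\alpha(x_\alpha),\qquad\int_0^1\hat g_\alpha f_\alpha=0.\tag{2}$$

Set $\hat{\mathbf c}=(\hat c_{00},\dots,\hat c_{0d_1})^T$, $\kappa_\alpha=n^{-1}\sum_i\hat g_\alpha(X_{i\alpha})$ and $\hat m_\alpha=\hat g_\alpha-\kappa_\alpha$. These are the estimators analyzed by Ma and Yang (2011, Eqs. (A.4)–(A.6)).

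The centering in (2) matters: the constant term in the uncentered basis of their Eq. (2) is $\hat m(\mathbf 0,\mathbf 0)$, which estimates $m(\mathbf 0,\mathbf 0)$ rather than $c_{00}$. Since $\hat c_{00}$ involves the unknown $f_\alpha$, we also cover the computable intercept

$$\hat c_{00}^*=\hat c_{00}+\sum_\alpha\kappa_\alpha=\bar Y-\sum_l\hat c_{0l}\bar T_l.$$

By symmetry it is enough to consider the first component. Its pseudo-responses and oracle responses are

$$\hat Y_{i1}=Y_i-\hat{\mathbf c}^T\mathbf U_i-\sum_{\beta\ge2}\hat m_\beta(X_{i\beta}),\qquad Y_{i1}=Y_i-\mathbf c^T\mathbf U_i-\sum_{\beta\ge2}m_\beta(X_{i\beta}).\tag{3}$$

With $K_h(u)=K(u/h)/h$ and $\hat f_1(x)=n^{-1}\sum_iK_h(X_{i1}-x)$, the SBK estimator and the oracle smoother are

$$\hat m_{\mathrm{SBK},1}(x)=\frac{\sum_iK_h(X_{i1}-x)\hat Y_{i1}}{n\hat f_1(x)},\qquad\tilde m_{\mathrm K,1}(x)=\frac{\sum_iK_h(X_{i1}-x)Y_{i1}}{n\hat f_1(x)}.\tag{4}$$

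Let $s(x)=E\{\sigma^2(\mathbf X,\mathbf T)\mid X_1=x\}$ and

$$\begin{gathered}b_1(x)=\Big\{\frac{m_1''(x)}2+\frac{m_1'(x)f_1'(x)}{f_1(x)}\Big\}\int u^2K(u)\,du,\\ v_1^2(x)=\frac{s(x)}{f_1(x)}\int K^2(u)\,du,\qquad v_{1,h}^2(x)=\frac1{f_1(x)}\int K^2(u)s(x+hu)\,du.\end{gathered}\tag{5}$$

Assumptions (A1)–(A7) are listed in Appendix A. They are implied by the assumptions with the same labels in Ma and Yang (2011).

**Theorem 1.** *Under Assumptions (A1)–(A7), with either $\hat c_{00}$ or $\hat c_{00}^*$ as the intercept in (3),*

$$\sup_{x\in[0,1]}|\hat m_{\mathrm{SBK},1}(x)-\tilde m_{\mathrm K,1}(x)|=o_p(n^{-2/5}).\tag{6}$$

*For any nonrandom $x\in[h,1-h]$, which may depend on $n$,*

$$\sqrt{nh}\,\{\hat m_{\mathrm{SBK},1}(x)-m_1(x)-b_1(x)h^2\}/v_{1,h}(x)\xrightarrow{D}\mathrm N(0,1).\tag{7}$$

*In particular, at any fixed Lebesgue point $x\in(0,1)$ of $s$, and so at any interior point of continuity,*

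$$\sqrt{nh}\,\{\hat m_{\mathrm{SBK},1}(x)-m_1(x)-b_1(x)h^2\}\xrightarrow{D}\mathrm N\{0,v_1^2(x)\}.\tag{8}$$

Ma and Yang (2011) state (8) without a condition on $s$. Some such condition is implicit, since $s$ is defined only almost everywhere and their assumptions do not make it continuous. Nothing is lost here: by (7), statement (8) holds at a fixed interior point if and only if $v_{1,h}(x)\to v_1(x)$.

Their intermediate lemmas also bound the difference in (6) by $n^{-1/2}$ times a power of $\log n$. That rate is not part of their theorem, and we do not claim it.

The same lemmas give their second theorem, on the parameters. Let $\mathcal H$ be the space of sums $\sum_\alpha g_\alpha(X_\alpha)$ with centered, square integrable terms. Put $\tilde{\mathbf T}=\mathbf T-\mathrm{Proj}_{\mathcal H}\mathbf T$, $\Sigma=\mathrm{cov}(\tilde{\mathbf T})$ and $\mathbf w=(1,\tilde{\mathbf T}^T\Sigma^{-1})^T$.

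**Theorem 2.** *Under Assumptions (A1)–(A6), the vector $\hat{\mathbf c}$ defined by (2) satisfies*

$$\sqrt n(\hat{\mathbf c}-\mathbf c)\xrightarrow{D}\mathrm N\big[\mathbf 0,E\{\sigma^2(\mathbf X,\mathbf T)\mathbf w\mathbf w^T\}\big].$$

*If $\sigma\equiv\sigma_0$, the covariance matrix is $\sigma_0^2\,\mathrm{diag}(1,\Sigma^{-1})$.*

## Appendix A

Below, $C$ denotes a constant that does not depend on $n$ or $x$ and may change from line to line. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The dimensions $d_1,d_2$ are fixed, and the following hold for some $p>2$.

(A1) $m_1\in C^{(2)}[0,1]$, and $m_\beta'$ is Lipschitz continuous for $\beta\ge2$.

(A2) The process $\{(\mathbf X_i,\mathbf T_i,\varepsilon_i)\}$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_k\alpha(k)^{1-2/p}<\infty$.

(A3) With $\mathcal F_i$ generated by $(\mathbf X_j,\mathbf T_j)$, $j\le i$, and $\varepsilon_j$, $j<i$, one has $E(\varepsilon_i|\mathcal F_i)=0$, $E(\varepsilon_i^2|\mathcal F_i)=1$ and $E(|\varepsilon_i|^p|\mathcal F_i)\le C$. The function $\sigma$ lies between two positive constants.

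(A4) The density $f$ of $\mathbf X$ is continuous on $[0,1]^{d_2}$ with $0<c_f\le f\le C_f$, and $f_1\in C^{(1)}[0,1]$.

(A5) $E(|\mathbf U|^p|\mathbf X)\le C$ and $E(\mathbf U\mathbf U^T|\mathbf X)\ge c_Q\mathbf I$ for some $c_Q>0$.

(A6) $n^{1/4}\ll N\ll n^{3/10}$.

(A7) $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$, and $hn^{1/5}$ lies between two positive constants.

Ma and Yang (2011) assume geometric mixing, $p=2+\delta>8/3$, $N$ of order $n^{1/4}\log n$, and a kernel that is Lipschitz on $[-1,1]$. These are special cases of the above.

Apart from the ergodic theorem, which applies because a stationary strongly mixing process is ergodic, we use two textbook results.

* *Davydov's inequality* (Hall and Heyde, 1980, Corollary A.2). If real random variables $\zeta,\zeta'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{cov}(\zeta,\zeta')|\le8\alpha^{1-2/p}(E|\zeta|^p)^{1/p}(E|\zeta'|^p)^{1/p}$.
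* *The martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1), which is not needed for (6). Let $\eta_{ni}$ be square integrable and $\mathcal F_{i+1}$-measurable, with $E(\eta_{ni}|\mathcal F_i)=0$. Suppose $\sum_{i\le n}E(\eta_{ni}^2|\mathcal F_i)$ tends in probability to a constant $\tau^2$, and $\sum_{i\le n}E\{\eta_{ni}^2I(|\eta_{ni}|>\epsilon)\}\to0$ for all $\epsilon>0$. Then $\sum_{i\le n}\eta_{ni}\xrightarrow{D}\mathrm N(0,\tau^2)$.

We identify a nonrandom function $\psi$ with the random variable $\psi(\mathbf X,\mathbf T)$ and write

$$E_n\psi=n^{-1}\sum_{i=1}^n\psi(\mathbf X_i,\mathbf T_i),\qquad\|\psi\|_q=(E|\psi|^q)^{1/q}.$$

Also let $K_x=K_h(X_1-x)$ and $e_i=\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i$.

**Lemma A.1.** *Under Assumption (A2), every vector-valued function $\psi$ with $\|\psi\|_p<\infty$ satisfies*

$$E|(E_n-E)\psi|^2\le Cn^{-1}\|\psi\|_p^2,$$

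*where $C$ depends neither on $\psi$ nor on its dimension.*

**Proof.** For scalar $\psi$, sum Davydov's inequality over all pairs of indices. The vector case follows by the classical device of Gaussian averaging. Let $\gamma$ be a standard normal vector independent of the data. By the scalar case and Jensen's inequality,

$$E|(E_n-E)\psi|^2=E_\gamma E\{(E_n-E)\gamma^T\psi\}^2\le\frac Cn\big(E_\gamma E|\gamma^T\psi|^p\big)^{2/p}=\frac Cn(E|\gamma_1|^p)^{2/p}\|\psi\|_p^2.\qquad\square$$

**Lemma A.2.** *Under Assumptions (A2), (A4) and (A7), let $\psi=\psi_n$ be vector-valued functions of any dimension with $E(|\psi|^p|\mathbf X)\le C$. Then*

$$\sup_{x\in[0,1]}|(E_n-E)(K_x\psi)|=O_p(n^{-1/5}).$$

**Proof.** Partition $[0,1]$ into $M=\lceil n^{2/5}\rceil$ intervals of equal length with midpoints $u_j$. Let $I_j$ indicate that $X_1$ lies in the $j$th interval, and put

$$S(\psi)^2=\sum_{j=1}^M|(E_n-E)(I_j\psi)|^2.$$

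The stacked vector $(I_1\psi,\dots,I_M\psi)$ has length $|\psi|$, so Lemma A.1 gives $S(\psi)=O_p(n^{-1/2})$. In the same way, $S(|\psi|)=O_p(n^{-1/2})$.

Let $k_j=K_h(u_j-x)$, and let $\delta_j$ be the oscillation of $K_h(\cdot-x)$ on the $j$th interval. At most $2hM+1$ of the $k_j$ are nonzero, so $\sum_jk_j^2\le CM/h$. Since $K$ has bounded variation, $\sum_j\delta_j\le C/h$. Moreover $E(I_j|\psi|)\le C/M$, whence

$$(E_n+E)(I_j|\psi|)\le S(|\psi|)+C/M.$$

Replace $K_x$ by $\sum_jk_jI_j$ and apply the Cauchy–Schwarz inequality:

$$\begin{aligned}|(E_n-E)(K_x\psi)|&\le\sum_jk_j|(E_n-E)(I_j\psi)|+\sum_j\delta_j(E_n+E)(I_j|\psi|)\\&\le C(M/h)^{1/2}S(\psi)+Ch^{-1}\{S(|\psi|)+M^{-1}\}.\end{aligned}$$

The last line does not involve $x$ and is $O_p(n^{-1/5})$. $\square$

**Lemma A.3.** *Under Assumptions (A4) and (A5), let $\Phi$ be a column vector whose entries form an orthonormal basis of $G$ for $\|\cdot\|_2$. It has a unique decomposition*

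$$\Phi=\mathbf A\mathbf U+\sum_{\alpha=1}^{d_2}\Phi_\alpha(X_\alpha),$$

*where $\mathbf A$ is a matrix and the entries of $\Phi_\alpha$ are linear splines with mean zero. For every vector $\mathbf v$,*

$$|\mathbf A|\le C,\qquad\|\mathbf v^T\Phi_\alpha\|_2\le C|\mathbf v|,\qquad\sup_{u\in[0,1]}|\Phi_\alpha(u)|\le C\sqrt N.\tag{A.1}$$

**Proof.** Let $g=a_0+\mathbf a^T\mathbf T+\sum_\alpha g_\alpha(X_\alpha)$, where the $g_\alpha$ are any centered, square integrable functions. Put $\bar g_\alpha=\int_0^1g_\alpha$. Variances add under the uniform distribution on the cube, so

$$E\Big(\sum_\alpha g_\alpha\Big)^2\ge c_f\int\Big(\sum_\alpha g_\alpha\Big)^2d\mathbf x\ge c_f\sum_\alpha\int_0^1(g_\alpha-\bar g_\alpha)^2\ge\frac{c_f}{C_f}\sum_\alpha\|g_\alpha\|_2^2.$$

Conditioning on $\mathbf X$ and using (A5) gives

$$\|g\|_2^2\ge c_Q\Big\{|\mathbf a|^2+E\Big(a_0+\sum_\alpha g_\alpha\Big)^2\Big\}\ge c_Q\Big\{|\mathbf a|^2+a_0^2+\frac{c_f}{C_f}\sum_\alpha\|g_\alpha\|_2^2\Big\}.\tag{A.2}$$

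Thus $\|\cdot\|_2$ is a norm on $G$ and the decomposition is unique. Take $g=\mathbf v^T\Phi$, for which $\|g\|_2=|\mathbf v|$. Then (A.2) gives the second bound in (A.1), and also $|\mathbf A^T\mathbf v|\le C|\mathbf v|$. The first bound follows because $\mathbf A$ has only $1+d_1$ columns.

The square of a linear function with end values $a,b$ on an interval of length $H$ has integral $H(a^2+ab+b^2)/3\ge H\max(a^2,b^2)/4$. Hence

$$|\mathbf v^T\Phi_\alpha(u)|\le2(c_fH)^{-1/2}\|\mathbf v^T\Phi_\alpha\|_2\le C\sqrt N|\mathbf v|$$

for all $u$ and $\mathbf v$, which is the third bound. $\square$

From now on, let $g_\alpha$ be the linear spline interpolating $m_\alpha$ at the knots, minus its expectation. By (A1) and $Em_\alpha=0$,

$$\sup_{u\in[0,1]}|g_\alpha(u)-m_\alpha(u)|\le CH^2=o(n^{-1/2}).\tag{A.3}$$

Define random vectors $\theta$ and $\xi$, of dimension $\dim G\le CN$, by

$$\hat m=\mathbf c^T\mathbf U+\sum_\alpha g_\alpha+\theta^T\Phi,\qquad\xi=n^{-1}\sum_{i=1}^n\Phi(\mathbf X_i,\mathbf T_i)e_i.$$

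Comparison with (2) gives $\hat{\mathbf c}-\mathbf c=\mathbf A^T\theta$ and $\hat g_\alpha=g_\alpha+\theta^T\Phi_\alpha$. By (A3), the summands of $\xi$ are martingale differences. Therefore

$$E(\mathbf v^T\xi)^2\le C|\mathbf v|^2/n\quad\text{for every nonrandom }\mathbf v.\tag{A.4}$$

In particular, $|\xi|=O_p(\sqrt{N/n})$ and $|\mathbf A^T\xi|=O_p(n^{-1/2})$.

**Lemma A.4.** *Under Assumptions (A1)–(A6), $\hat m$ is unique with probability tending to one, and*

$$|\theta-\xi|=o_p(n^{-1/2}).$$

*Consequently $|\theta|=O_p(\sqrt{N/n})$, $|\hat{\mathbf c}-\mathbf c|=O_p(n^{-1/2})$ and $\kappa_\alpha=O_p(n^{-1/2})$.*

**Proof.** Write the Gram matrix $\hat{\mathbf V}=E_n(\Phi\Phi^T)$ as $\mathbf I+\Delta+\mathbf A\Gamma\mathbf A^T$, where

$$\Gamma=(E_n-E)(\mathbf U\mathbf U^T),\qquad\Delta=(E_n-E)(\Phi\Phi^T-\mathbf A\mathbf U\mathbf U^T\mathbf A^T).$$

The ergodic theorem gives $|\Gamma|=o_p(1)$. By (A.1), the function averaged in $\Delta$ has norm at most $CN|\mathbf U|$, so Lemma A.1 gives $|\Delta|=O_p(N/\sqrt n)=o_p(1)$. With probability tending to one, the eigenvalues of $\hat{\mathbf V}$ therefore lie in $[1/2,2]$. We work on this event, on which $\hat m$ is unique.

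With $r=\sum_\alpha(m_\alpha-g_\alpha)$, the normal equations are $\hat{\mathbf V}\theta=\xi+E_n(\Phi r)$. For every unit vector $\mathbf v$,

$$|\mathbf v^TE_n(\Phi r)|\le(\mathbf v^T\hat{\mathbf V}\mathbf v)^{1/2}\sup|r|\le CH^2.$$

It follows that

$$|\theta-\xi|\le2|E_n(\Phi r)-\Delta\xi-\mathbf A\Gamma\mathbf A^T\xi|\le CH^2+O_p(N^{3/2}/n)+o_p(n^{-1/2}),$$

which is $o_p(n^{-1/2})$ by (A6). The bounds on $\theta$ and $\hat{\mathbf c}-\mathbf c=\mathbf A^T\theta$ now follow from those on $\xi$ and $\mathbf A^T\xi$. Finally, $g_\alpha$ and $\Phi_\alpha$ have mean zero, so Lemma A.1 gives

$$\kappa_\alpha=E_ng_\alpha+\theta^TE_n\Phi_\alpha=O_p(n^{-1/2}+N/n)=O_p(n^{-1/2}).\qquad\square$$

Let $\Psi=\sum_{\beta\ge2}\Phi_\beta$, with $\Psi=0$ if $d_2=1$. It is a function of $\mathbf z=(x_2,\dots,x_{d_2})$ alone.

**Lemma A.5.** *Under Assumptions (A1)–(A7),*

$$\sup_{x\in[0,1]}|\theta^TE(K_x\Psi)|=o_p(n^{-2/5}).$$

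**Proof.** We have

$$E(K_x\Psi)=\int_0^1K_h(u-x)\nu(u)\,du,\qquad\nu(u)=\int\Psi(\mathbf z)f(u,\mathbf z)\,d\mathbf z.$$

By (A.1), $\int|\mathbf v^T\Psi(\mathbf z)|\,d\mathbf z\le c_f^{-1}E|\mathbf v^T\Psi|\le C|\mathbf v|$ for all $\mathbf v$. Hence, with $\omega$ the modulus of continuity of $f$,

$$|\nu(u)|\le C,\qquad|\nu(u)-\nu(u')|\le C\omega(|u-u'|).\tag{A.5}$$

In particular $|E(K_x\Psi)|\le C$, so by Lemma A.4 we may replace $\theta$ by $\xi$.

Let $k=\lceil\log n\rceil$ and $u^*=\lceil ku\rceil/k$. Split $\nu(u)$ into $\nu(u^*)$ and $\nu(u)-\nu(u^*)$. Use $\int K_h=1$ for the first part, and the Cauchy–Schwarz inequality with $\int K_h^2\le C/h$ for the second:

$$|\xi^TE(K_x\Psi)|\le\sum_{j=1}^k|\xi^T\nu(j/k)|+Ch^{-1/2}\Big(\int_0^1\big[\xi^T\{\nu(u)-\nu(u^*)\}\big]^2du\Big)^{1/2}.$$

The right side does not involve $x$. By (A.4), (A.5) and Jensen's inequality, its expectation is at most

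$$Ckn^{-1/2}+C\omega(1/k)(nh)^{-1/2}=o(n^{-2/5}).\qquad\square$$

**Proof of Theorem 1.** By (3), $Y_{i1}-\hat Y_{i1}=\theta^T\Psi(\mathbf X_i)+\rho_i$, where

$$\rho_i=(\hat{\mathbf c}-\mathbf c)^T\mathbf U_i+\sum_{\beta\ge2}\{g_\beta(X_{i\beta})-m_\beta(X_{i\beta})-\kappa_\beta\}.$$

Using $\hat c_{00}^*$ adds $\sum_\alpha\kappa_\alpha$ to $\rho_i$. In either case, Lemma A.4, (A.3) and $|\mathbf U_i|\ge1$ give $|\rho_i|\le R_n|\mathbf U_i|$ for all $i$, with $R_n=O_p(n^{-1/2})$. Thus

$$\hat f_1(x)|\hat m_{\mathrm{SBK},1}(x)-\tilde m_{\mathrm K,1}(x)|\le R_nE_n(K_x|\mathbf U|)+|\theta|\,|(E_n-E)(K_x\Psi)|+|\theta^TE(K_x\Psi)|.$$

The three terms are bounded uniformly in $x\in[0,1]$ as follows.

* The first is $O_p(n^{-1/2})$, by $E(K_x|\mathbf U|)\le C$ and Lemma A.2 with $\psi=|\mathbf U|$.
* The second is $O_p(\sqrt{N/n}\cdot\sqrt Nn^{-1/5})=O_p(Nn^{-7/10})$, by Lemma A.2 with $\psi=\Psi/\sqrt N$. This is $o_p(n^{-2/5})$ by (A6).
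* The third is $o_p(n^{-2/5})$, by Lemma A.5.

For $h\le1/2$, symmetry of $K$ gives $EK_x\ge c_f/2$ on all of $[0,1]$. By Lemma A.2 with $\psi=1$, $\inf_x\hat f_1(x)\ge c_f/4$ with probability tending to one. This proves (6).

Since $\sqrt{nh}$ is of order $n^{2/5}$, it suffices to prove (7) for $\tilde m_{\mathrm K,1}$. This is the usual univariate calculation, which we include for completeness. For $x\in[h,1-h]$,

$$\hat f_1(x)\{\tilde m_{\mathrm K,1}(x)-m_1(x)\}=E_n[K_x\{m_1(X_1)-m_1(x)\}]+n^{-1}\sum_iK_h(X_{i1}-x)e_i,$$

and $\hat f_1(x)=f_1(x)+o_p(1)$ by Lemma A.2. The function in square brackets is bounded by a constant. By Lemma A.1 and Taylor's formula, the first term on the right is $f_1(x)b_1(x)h^2+o(h^2)+O_p(n^{-1/2})$.

For the second term, put

$$\eta_{ni}=\frac{(h/n)^{1/2}K_h(X_{i1}-x)e_i}{f_1(x)v_{1,h}(x)}.$$

The denominator lies between two positive constants. Since $hK_x^2\sigma^2\le C/h$, Lemma A.1 gives

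$$\sum_iE(\eta_{ni}^2|\mathcal F_i)=\frac{E_n(hK_x^2\sigma^2)}{f_1^2(x)v_{1,h}^2(x)}=1+O(h)+O_p(h^{-1}n^{-1/2}).$$

Also $\sum_iE|\eta_{ni}|^p\le C(nh)^{1-p/2}\to0$, which implies the Lindeberg condition. Hence $\sum_i\eta_{ni}\xrightarrow{D}\mathrm N(0,1)$, and (7) follows because $\sqrt{nh}\,h^2$ is bounded. At a Lebesgue point of $s$, boundedness of $K$ gives $v_{1,h}(x)\to v_1(x)$, which proves (8). $\square$

**Proof of Theorem 2.** By Lemma A.4, $\sqrt n(\hat{\mathbf c}-\mathbf c)=\sqrt n\mathbf A^T\xi+o_p(1)$. We first identify $\mathbf A^T\Phi$.

Define $\tilde{\mathbf T}_n$, $\Sigma_n$ and $\mathbf w_n$ like $\tilde{\mathbf T}$, $\Sigma$ and $\mathbf w$, with $\mathcal H\cap G$ in place of $\mathcal H$. By (A.2), $\mathcal H$ is closed and $\Sigma,\Sigma_n\ge c_Q\mathbf I$. For any $g\in G$, both $E(\mathbf A^T\Phi g)$ and $E(\mathbf w_ng)$ equal the coefficient vector of $\mathbf U$ in the centered decomposition of $g$. The entries of $\mathbf A^T\Phi$ and $\mathbf w_n$ belong to $G$, so $\mathbf A^T\Phi=\mathbf w_n$.

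Continuous functions are dense in $L^2[0,1]$ and are uniform limits of their spline interpolants. Hence $\|\tilde{\mathbf T}_n-\tilde{\mathbf T}\|_2\to0$ and $\|\mathbf w_n-\mathbf w\|_2\to0$. By orthogonality of martingale differences,

$$\sqrt n\mathbf A^T\xi=n^{-1/2}\sum_{i=1}^n\mathbf w(\mathbf X_i,\mathbf T_i)e_i+o_p(1).$$

Apply the martingale central limit theorem to each linear combination of this sum. The conditional covariance $E_n(\sigma^2\mathbf w\mathbf w^T)$ converges to $E(\sigma^2\mathbf w\mathbf w^T)$ by the ergodic theorem. The Lindeberg condition holds by stationarity and dominated convergence. Finally, $E(\mathbf w\mathbf w^T)=\mathrm{diag}(1,\Sigma^{-1})$. $\square$
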